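\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\piref}{\pi_{\mathsf{ref}}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Rq}{\mathcal{R}_{\mathsf{q}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsb}{\bar{\varepsilon}}
\newcommand{\epsa}{\varepsilon_{\mathsf{app}}}
\newcommand{\delu}{d_{\mathsf{elu}}}
\newcommand{\dest}{d_{\mathsf{est}}}
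\newcommand{\vh}{\widehat{v}}

\begin{document}
\title{Reward Gaps, Not the Reward Range,\\ Set the Exponential Cost of Online RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning with human feedback (RLHF) learns from comparisons, and a comparison between answers of very different quality carries almost no information. Regret bounds for the KL-regularized objective accordingly grow exponentially in the reward range, or polynomially in the number of possible answers. For a language model, both can be exponential in the answer length $H$. We show that the exponential cost is set by a local quantity instead: the largest gap $g$ between consecutive next-token values. We first prove that the standard sampling protocols, including the moving calibration of Li and Yan, incur linear regret for $e^{\Omega(H)}$ rounds even when $g=2$. We then give an algorithm that decodes a ladder of intermediate answers and asks for one comparison along it. With prompts and general function approximation, its trained policies have regret $\widetilde O(e^{g})$, and it attains regret $\widetilde O(\sqrt{e^{g}T})$ when both compared answers are charged. The hidden factors are polynomial in $H$, the reward range, the inverse regularization strength and the dimension of the model class. No coverage assumption is needed, and the algorithm runs in polynomial time for autoregressive linear softmax policies. Lower bounds show that both rates are optimal in $g$ and $T$, up to these polynomial factors and logarithms.
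\end{abstract}

\section{Introduction}

Reinforcement learning with human feedback (RLHF) fine-tunes a language model from pairwise comparisons of its answers \citep{christiano,ouyang}. In the usual formulation, the comparisons follow the Bradley--Terry model \citep{bt} for a latent reward in $[0,\rmax]$. The goal is to maximize this reward minus $\beta$ times the KL divergence from a reference model. The feedback saturates: if two rewards differ by $\Delta$, then about $e^{\Delta}$ comparisons are needed to see the worse answer win even once.

Online RLHF lets the learner choose what to compare, so one may hope to avoid saturation. The optimistic algorithms VPO, XPO and SELM \citep{cen,xie,selm} nevertheless pay at least $e^{\rmax}$. When only reward maximization matters, this factor can be removed from the sample complexity \citep{popo} or from the leading term of the regret \citep{sicdb}, because it suffices to compare nearly optimal answers. The regularized problem is different. Its optimal policy may put substantial mass on answers of very different quality, and their relative weight depends on the size of the difference. Logarithmic regret for this objective is known from numerical rewards \citep{zhao}, and from comparisons when the reward range is constant \citep{wu,wang}.

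\citet{liyan} identified the choice of the compared pair as the central issue. They compare the current policy with the previous one and obtain regret $(\tau+\kappa^{\beta}T^{\frac{\beta+1}{\beta+2}})\,\mathsf{poly}(A,\rmax,\log T)$ for a bandit with $A$ answers and no prompts. Here $\kappa$ and $\tau$ measure how well the reference agrees with human preference. They conjectured that a $\beta$-dependent slowdown is the price of avoiding exponential factors, and asked for an extension to prompts. For answers made of $H$ tokens, however, $A$ is exponential in $H$, and so in general are $\kappa^\beta$ and $e^{\rmax}$. \citet{foster} give a polynomial-time algorithm for autoregressive linear softmax policies under token-level coverage. It uses resets and numerical rewards, which do not saturate. This leaves open whether such a model can be aligned \emph{from comparisons} at a cost polynomial in $H$.

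We show that it can, and we identify the exponential factor that remains. At each prefix, sort the possible next tokens by their optimal regularized values, and let $g$ bound the differences between neighbors in this list. One can always take $g\le\rmax$. If fine-tuning changes each next-token log-probability by a bounded amount, then $g$ does not grow with $H$, whereas $\rmax$ can grow linearly. We give an algorithm, valid with prompts and general function approximation, whose only exponential factor is $e^g$ and whose exponent of $T$ does not depend on $\beta$. We prove that $e^g$ is necessary. We also prove that the existing sampling protocols cannot achieve such a guarantee with any exploration bonus, since the informative answers can be exponentially unlikely under every candidate policy.

\section{Model set-up}

\paragraph{Preliminaries.}
Prompts $x$ are drawn from a distribution $\rho$. An answer $y=(a_1,\ldots,a_H)$ consists of $H$ tokens from a vocabulary $\mathcal V$ of size $V$. A \emph{prefix} is a tuple $s=(x,a_1,\ldots,a_h)$ with $0\le h\le H$. It is \emph{complete} if $h=H$, and $sa$ denotes $s$ with the token $a$ appended. We identify answers to a given prompt with complete prefixes. A policy is described either by $\pi(y\,|\,x)$ or by its next-token laws $\pi(a\,|\,s)$. The case $H=1$ is a contextual bandit with an arbitrary finite answer set.

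\paragraph{Preferences and the objective.}
The unknown reward $r^\star(x,y)$ lies in $[0,\rmax]$, where $\rmax\ge1$. With $\sigma(u)=1/(1+e^{-u})$, comparisons obey
\[
\Pp(y\succ y'\,|\,x)=\sigma\big(r^\star(x,y)-r^\star(x,y')\big).
\]
For a known reference policy $\piref$ and $\beta>0$, the target $\pi^\star$ maximizes
\[
J(\pi):=\E_{x\sim\rho}\big[\E_{y\sim\pi(\cdot|x)}r^\star(x,y)-\beta\KL\big(\pi(\cdot\,|\,x)\,\|\,\piref(\cdot\,|\,x)\big)\big].
\]
Define the value of a prefix by $v^\star(s):=\beta\log\E_{\piref}[e^{r^\star(x,y)/\beta}\,|\,s]\in[0,\rmax]$. It equals $r^\star$ on complete prefixes. Since $\pi^\star\propto\piref\, e^{r^\star/\beta}$, we have the standard identities \citep{rafailov,xie}
\begin{equation}\label{eq:identities}
\beta\log\frac{\pi^\star(a\,|\,s)}{\piref(a\,|\,s)}=v^\star(sa)-v^\star(s),\qquad
\sub(\pi):=J(\pi^\star)-J(\pi)=\beta\,\E_x\KL\big(\pi(\cdot\,|\,x)\,\|\,\pi^\star(\cdot\,|\,x)\big),
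\end{equation}
where the divergence is between laws of complete answers. All we assume about the reference is that $\piref(a\,|\,s)\ge p_{\min}>0$. Set
\[
L:=\rmax+\beta H\log(1/p_{\min}).
\]
Then $\beta\log(1/\pi^\star(y\,|\,x))\le L$, and so $\sub(\pi)\le L$ for every policy.

\paragraph{Online RLHF.}
Let $\mathcal H_{t-1}$ be the history before round $t$, including the learner's past randomness. In round $t$ the learner holds a trained policy $\pi^{(t)}$ and receives a fresh prompt $x^t\sim\rho$. It produces two complete answers and observes one comparison. Let $\pi_1^{(t)}$ and $\pi_2^{(t)}$ be the laws of the two answers given $\mathcal H_{t-1}$ and the prompt. We study
\[
\Reg(T):=\sum_{t=1}^T\sub(\pi^{(t)}),\qquad
\Rq(T):=\frac12\sum_{t=1}^T\big[\sub(\pi^{(t)}_1)+\sub(\pi_2^{(t)})\big].
\]
The first evaluates the trained policies, and the second charges both queried answers. For the scheme of \citet{liyan} they differ by at most $L$, so $\Rq$ is the fair basis for comparison with that work.

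\paragraph{Function approximation.}
A \emph{model} is a function $f(s,a)$. It defines the policy $\pi_f(a\,|\,s)\propto\piref(a\,|\,s)e^{f(s,a)/\beta}$. A \emph{fork} is a triple $z=(s,a,a')$ with $s$ incomplete, and we write $f(z):=f(s,a)-f(s,a')$. The learner is given a class $\F$ with $|f(z)|\le\rmax$ for all $f\in\F$ and all $z$. We treat two kinds of classes.
\begin{itemize}
\item \emph{Finite classes.} Let $\dest=\log|\F|$. Let $\delu\ge1$ bound the generalized eluder dimension \citep{russo,voql}
\[
\sup_{z_1,\ldots,z_T}\sum_{i=1}^T\min\Big\{1,\ \max_{f,f'\in\F}\frac{(f(z_i)-f'(z_i))^2}{1+\sum_{j<i}(f(z_j)-f'(z_j))^2}\Big\}.
\]
\item \emph{Linear classes.} Here $f_\theta(s,a)=\langle\theta,\phi(s,a)\rangle$, where $\theta$ ranges over a compact convex set $\Theta\subset\mathbb R^d$ of diameter at most $B$, with $B\ge1$. The vectors $\phi(z):=\phi(s,a)-\phi(s,a')$ have norm at most $1$. Let $\dest=\delu=2d\log(1+B^2T)$.
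\end{itemize}
These quantities concern next-token scores only. We assume nothing about the complexity of the induced rewards of complete answers, which are nonlinear in $\theta$ even for a linear class.

Call a finite set of reals \emph{$g$-connected} if its consecutive elements differ by at most $g$.

\begin{assumption}\label{ass}
There are $f^\star\in\F$, $\epsa\ge0$ and a known $g\ge0$ such that:
\begin{itemize}
\item[(a)] $|f^\star(z)-v^\star(sa)+v^\star(sa')|\le\epsa$ for every fork $z=(s,a,a')$;
\item[(b)] $\{f^\star(s,a):a\in\mathcal V\}$ is $g$-connected for every incomplete prefix $s$.
\end{itemize}
\end{assumption}

With $\epsa=0$, part (a) is the usual realizability condition $\pi^\star=\pi_{f^\star}$. Part (b) always holds with $g=\rmax$, so it only names a parameter. In the realizable case with $H=1$, the best $g$ is the largest gap between consecutive rewards. For general $H$, if $|\log(\pi^\star(a\,|\,s)/\piref(a\,|\,s))|\le\ell$ throughout, then \eqref{eq:identities} allows $g=2\beta\ell$. At $\beta=0.02$, for instance, $g=1$ permits every token probability to change by a factor of $e^{25}$.

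\section{RLHF with online exploration}

\subsection{Inadequacy of sampling from candidate policies}

VPO draws both answers from $\pi^{(t)}$. XPO and SELM pair $\pi^{(t)}$ with $\piref$, \citet{popo} pair it with a mixture of earlier iterates, and \citet{liyan} pair it with $\pi^{(t-1)}$. When run over a model class, all of these draw their answers from the reference or from policies of that class. The next example shows what they can miss.

\begin{example}\label{ex}
There is one prompt, $\mathcal V=\{0,1\}$, and $\piref$ is uniform. Fix $g\ge2$ and $\Delta\in(0,1]$, and put $g_0=g-1$ and $q=\sigma(g_0/\beta)$. Let $\pi_0$ draw $a_1$ uniformly. It then draws the other tokens independently, from $\mathsf{Ber}(1/2)$ if $a_1=0$ and from $\mathsf{Ber}(q)$ if $a_1=1$. Let $r_0=\beta\log(\pi_0/\piref)$ and
\[
\mu=\beta\KL\big(\mathsf{Ber}(q)\,\|\,\mathsf{Ber}(\tfrac12)\big),\qquad M=(H-1)\mu,\qquad \Lambda=\frac{(H-1)\mu^2}{8g_0^2}.
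\]
Up to an additive constant, the true reward is one of $r_\pm=r_0\pm\Delta\ind\{r_0>M/2\}$. Denote the corresponding optimal policies and values by $\pi_\pm$ and $v_\pm$. The class $\F$ consists of the two models $f_\pm(s,a)=v_\pm(sa)$.
\end{example}

Appendix~\ref{app:lb} checks that Assumption~\ref{ass} holds with this $g$, with $\epsa=0$ and $\rmax=gH$. It also shows that $\delu=O(\log(gT))$ and $\Lambda\gtrsim(H-1)\min\{\beta/g,g/\beta\}^2$, and proves the following result.

\begin{prop}\label{prop:lb}
Consider Example~\ref{ex} with $\Delta=1$ and $\Lambda\ge1$. Suppose that $\pi_1^{(t)}$ and $\pi_2^{(t)}$ are always mixtures of $\pi_+$, $\pi_-$ and $\piref$. Then for every $T\le e^{\Lambda}/21$, one of the two rewards gives
\[
\E\,\Reg(T)\ge\frac{T}{32}\min\{1,1/\beta\}.
\]
The same statement holds for $\Rq(T)$.
\end{prop}

For $g=2$ and any fixed $\beta$, this is linear regret for $e^{\Omega(H)}$ rounds, whatever rule is used to update the policy. The reference is uniform, so the alignment assumption of \citet{liyan} holds with $\kappa=\tau=1$. Their bound is not contradicted, since $A=2^H$.

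The obstacle is that every candidate policy produces rewards near $0$ or near $M$. Weighting these two groups correctly requires their reward difference, and direct comparisons between them are saturated. Answers with rewards near $M/2$ would settle the question quickly. They exist, but no candidate policy produces them.

\subsection{Our approach: exploration along ladders}

We construct the intermediate answers deliberately. This is possible because of a simple property of autoregressive policies. Define the token reward of a model by
\[
\varrho_f(s,a):=\beta\log\frac{\pi_f(a\,|\,s)}{\piref(a\,|\,s)}.
\]
Both distributions sum to one, so at every prefix some token has $\varrho_f\ge0$ and some token has $\varrho_f\le0$. A decoder can therefore hold the running sum of token rewards near any level that it has reached.

\paragraph{Ladders.}
Let $n=\lceil2\rmax\rceil$ and $K=2n+1$. Fix a model $f$ and a fork $z=(s,a,a')$ with $a\ne a'$. On the two subtrees below the fork, define predicted values by
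\[
\vh(sa)=f(z)/2,\qquad\vh(sa')=-f(z)/2,\qquad\vh(s'b)=\vh(s')+\varrho_f(s',b).
\]
Given a completion $y$ of $sa$ and a target $\lambda\in\mathbb R$, define $\mathsf{steer}(y,\lambda)$ as follows. The candidate starting points are $sa$ and all one-token extensions of those incomplete prefixes of $y$ that are longer than $s$. Start from the candidate whose $\vh$ is closest to $\lambda$. Then repeatedly append the token that brings $\vh$ closest to $\lambda$, until the answer is complete. The same definition applies below $sa'$. All ties are broken by a fixed rule.

A \emph{ladder} for $z$ is drawn by sampling independent completions $y$ of $sa$ and $y'$ of $sa'$ from $\pi_f$. We set $y^{[0]}=y'$, $y^{[K]}=y$ and, for $0\le j<n$,
\[
y^{[n-j]}=\mathsf{steer}\big(y',\tfrac jn\vh(y')\big),\qquad y^{[n+1+j]}=\mathsf{steer}\big(y,\tfrac jn\vh(y)\big).
\]
The $j$-th \emph{rung} is the pair $(y^{[j]},y^{[j-1]})$, with predicted difference $c_j=\vh(y^{[j]})-\vh(y^{[j-1]})$. We query a uniformly random rung $I\in\{1,\ldots,K\}$, observe $Y=\ind\{y^{[I]}\succ y^{[I-1]}\}$, and form
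\begin{equation}\label{eq:Z}
Z:=K\,\frac{Y-\sigma(c_I)}{\sigma'(c_I)}.
\end{equation}
Suppose the model is accurate below the fork. Then every $|c_j|$ is at most $g+3$, which controls the variance of $Z$. The errors of $\vh$ on the steered answers cancel to first order when summed over the rungs. Its errors on the two ends have a mean of second order, because the ends are sampled from $\pi_f$. What remains is the error $f^\star(z)-f(z)$ at the fork.

\paragraph{Models and widths.}
Some rounds, called \emph{active}, produce a fork $z_t$ and a number $G_t\in[-1/K,1/K]$. The other rounds change nothing. Write $\sum'$ for a sum over active rounds. We maintain a model $f^{(t)}$, a width function $w^{(t)}$ and the confidence set
\[
\F^{(t)}:=\Big\{f\in\F:\ {\sum_{i<t}}'\big(f(z_i)-f^{(i)}(z_i)\big)^2\le\gamma^2\Big\}.
\]
\begin{itemize}
\item For a finite class, $f^{(t)}$ is the mean of a distribution $P^{(t)}$ on $\F^{(t)}$, which is initially uniform. An update multiplies $P^{(t)}(f)$ by $1+G_t(f(z_t)-f^{(t)}(z_t))$ and then conditions on $\F^{(t+1)}$. The width is $w^{(t)}(z)=\max_{f,f'\in\F^{(t)}}|f(z)-f'(z)|$.
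\item For a linear class, $f^{(t)}=f_{\theta_t}$ with any $\theta_1\in\Theta$. Let
\[
M_t=B^{-2}I_d+{\sum_{i\le t}}'G_i^2\phi(z_i)\phi(z_i)^\top,\qquad \Sigma_t=B^{-2}I_d+{\sum_{i<t}}'\phi(z_i)\phi(z_i)^\top.
\]
An update projects $\theta_t+G_tM_t^{-1}\phi(z_t)$, in the $M_t$-norm, onto the convex set $\{\theta\in\Theta:f_\theta\in\F^{(t+1)}\}$. The width is $w^{(t)}(z)=\sqrt5\,\gamma\|\phi(z)\|_{\Sigma_t^{-1}}$.
\end{itemize}
Updates cease if the confidence set becomes empty. In both cases $w^{(t)}(s,\cdot,\cdot)$ is a pseudometric on tokens. We write $w^{(t)}(s)$ for its diameter, and set $w^{(t)}(s)=0$ for complete $s$.

\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Input:} tolerance $\eps\ge0$, gap bound $g$, and the parameters in \eqref{eq:param}.\;
\For{$t=1$ \KwTo $T$}{
Set $\pi^{(t)}=\pi_{f^{(t)}}$. Receive $x^t$ and draw a trial answer from $\pi^{(t)}(\cdot\,|\,x^t)$.\;
Let $s$ be its prefix of largest width, and set $\eps_t=\min\{\epsb,w^{(t)}(s)\}$.\;
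\If{$\eps_t>\eps$ \textnormal{(an active round)}}{
\Repeat{$z_t$ has been set}{
\eIf{some fork $z$ at $s$ has $|f^{(t)}(z)|\le g+2$ and $w^{(t)}(z)\ge\eps_t/K$}{
Draw $m$ independent ladders for the first such $z$, using $f^{(t)}$.\;
\eIf{one of their answers has a prefix $s'$ longer than $s$ with $w^{(t)}(s')>\eps_t$}{
\emph{Descend:} set $s\leftarrow s'$.\;
}{
\emph{Measure:} query a random rung of the first ladder and compute $Z$ by \eqref{eq:Z}. Set $z_t=z$, and let $G_t$ be $\alpha Z$ clipped to $[-1/K,1/K]$.\;
}
}{
\emph{Shrink:} set $z_t=(s,\arg\max_af^{(t)}(s,a),\arg\min_af^{(t)}(s,a))$ and $G_t=-1/K$.\;
}
}
Update the model and the widths with $(z_t,G_t)$.\;
}
If no rung was queried, present two fresh answers from $\pi^{(t)}(\cdot\,|\,x^t)$ and ignore the label.\;
}
\caption{Ladder-based RLHF exploration.\label{alg}}
\end{algorithm}

\paragraph{The algorithm.}
Algorithm~\ref{alg} looks for an uncertain prefix and descends until the ladders below it meet no greater uncertainty. It then measures a fork whose two tokens have close predicted values. If every such fork is already known accurately, then the model must contain a gap that Assumption~\ref{ass}(b) rules out, and it is corrected without a label.

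Several ingredients have precedents. Bridging a large difference by intermediate stages is classical in free-energy estimation \citep{bennett}, and the value of close comparisons is well known in ranking \citep{hendrickx,chengao}. \citet{foster} learn value differences at uncertain prefixes and exploit the quadratic effect of KL regularization, which also underlies \citet{zhao}. Restarting from an uncertain state follows \citet{yin}; see also \citet{ke} for deterministic dynamics. The two updates are Prod \citep{prod} and online Newton step \citep{ons}, converted to confidence sets as in \citet{abbasi}. Our use of $|\sigma''|\le\sigma'$ follows \citet{faury}. The new elements are the decoded ladder, the one-label estimator \eqref{eq:Z} and the shrink step.

\section{Theoretical results}

Let $T\ge2$, and set
\begin{equation}\label{eq:param}
\begin{gathered}
\alpha=\frac{1}{1024\,e^gK^3},\qquad\gamma^2=\frac{16K}{\alpha}(\dest+10\log T),\qquad\nu=\frac1{40K^2\sqrt{\delu}},\\
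\epsb=\frac{\nu}{H/\beta+16KH^2},\qquad m=\Big\lceil\frac{8H}{\nu}\log(HT^{11})\Big\rceil .
\end{gathered}
\end{equation}
The bounds are stated in terms of
\[
\Gamma:=5K^2\gamma^2\delu\ \asymp\ e^g\,\rmax^6\,\delu(\dest+\log T).
\]
The main theorem is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that $\epsa/\nu\le\eps\le\epsb/2$. With probability at least $1-4T^{-10}$, Algorithm~\ref{alg} uses at most $\Gamma/\eps^2$ labels and satisfies
\[
\Reg(T)\le\frac{HT\eps^2}{\beta}+\frac{4L\Gamma}{\epsb^2},\qquad
\Rq(T)\le\frac{HT\eps^2}{\beta}+\frac{4L\Gamma}{\eps^2}.
\]
\end{theorem}

Substituting two choices of $\eps$ gives the rates stated in the abstract.

\begin{prop}\label{prop:rates}
Suppose that Assumption~\ref{ass} holds with $\epsa=0$. Each of the following holds with probability at least $1-4T^{-10}$.
\begin{itemize}
\item[(a)] If $\eps=0$, then
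\[
\Reg(T)\le 4L\Gamma/\epsb^2\le e^g\cdot\mathsf{poly}(H,L,1/\beta,\delu,\dest,\log T).
\]
\item[(b)] If $\eps^2=\min\{\epsb^2/4,\,2\sqrt{\beta L\Gamma/(HT)}\}$, then
\[
\Rq(T)\le4\sqrt{HL\Gamma T/\beta}+16L\Gamma/\epsb^2 .
\]
Together with $\Rq(T)\le LT$, this gives $\Rq(T)\le\sqrt{e^gT}\cdot\mathsf{poly}(H,L,1/\beta,\delu,\dest,\log T)$.
\end{itemize}
The polynomials are universal.
\end{prop}

The number of answers does not appear, and the reference enters only through $\log(1/p_{\min})$. By convexity, part (a) also shows that the uniform mixture of the trained policies has suboptimality $\widetilde O(e^g/T)$. A misspecification $\epsa\le\nu\epsb/2$ adds only $HT\epsa^2/(\nu^2\beta)$ to either regret, after raising $\eps$ to $\epsa/\nu$ if necessary.

\begin{remark}
Each descent lengthens $s$, so a round makes at most $H$ passes and visits $O(mKH^2)$ prefixes. At each one it evaluates $\piref(\cdot\,|\,s)$, $f^{(t)}(s,\cdot)$ and $V^2$ widths. For a linear class, a round therefore takes $\mathsf{poly}(d,H,V,\rmax,\log(BT))$ arithmetic operations and one convex projection.
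\end{remark}

The next theorem, proved in Appendix~\ref{app:lb}, applies to every algorithm.

\begin{theorem}\label{thm:lb}
Fix $\beta>0$, $g\ge2$ and $H$ such that $\Lambda\ge1$ in Example~\ref{ex}. In each case below there is a $\Delta\in(0,1]$ such that every algorithm obeys the stated bound under one of the two rewards.
\begin{itemize}
\item[(a)] If $T\ge e^g\max\{1,\beta^{-2}\}$, then $\E\,\Reg(T)\ge e^g/(960\beta)$.
\item[(b)] If $\Lambda e^g\max\{\beta^2,\beta^{-2}\}\le T\le e^{\Lambda/2}/100$, then $\E\,\Rq(T)\ge\sqrt{\Lambda e^gT}/240$.
\end{itemize}
\end{theorem}

The upper limit on $T$ in part (b) is met with $H=\mathsf{poly}(g,\beta,1/\beta)\log T$. Hence, among bounds that are polynomial in the other parameters, neither $e^g$ nor $\sqrt{e^gT}$ in Proposition~\ref{prop:rates} can be improved in its exponents.

\begin{remark}
The bandit of \citet{liyan} is the case $H=1$, $d=A$. There Proposition~\ref{prop:rates} gives $\sqrt T$ regret for every $\beta>0$, without their alignment assumption, and the prefactor is polynomial when $g=O(1)$. The slowdown that they conjecture can therefore come only from instances whose sorted rewards contain a large gap. On those instances their bound can be better than ours, since it exploits the small optimal mass below the gap. Theorem~\ref{thm:lb} shows that this advantage is lost in the worst case once $A$ is replaced by the dimension of the class, even for a uniform reference.
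\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Call round $t$ \emph{valid} if $f^\star\in\F^{(t)}$. The confidence sets are nested, so all rounds before a valid round are valid. For an active round, put
\[
u_t:=f^\star(z_t)-f^{(t)}(z_t),\qquad X_t:=G_tu_t .
\]
Since $f^{(t)}$ lies in the convex hull of $\F$, we have $|u_t|\le2\rmax\le K/2$ and $|X_t|\le1/2$. We also record that $K\ge5$, $H\epsb\le1/16$ and $\epsa\le\nu\eps\le\eps$. The next lemma collects the standard properties of the updates. It is proved in Appendix~\ref{app:online}.

\begin{lemma}\label{lem:online}
If round $t$ is valid, then $|f^{(t)}(z)-f^\star(z)|\le w^{(t)}(z)$ for every fork $z$, and
\[
{\sum_{i\le t}}'\min\{1,w^{(i)}(z_i)^2\}\le5\gamma^2\delu,\qquad {\sum_{i\le t}}'(X_i-X_i^2)\le\dest .
\]
\end{lemma}

\subsection{Step 1: regret decomposition}

We first deduce the theorem from the claim that, with probability at least $1-2T^{-10}$,
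\begin{equation}\label{eq:claim}
\text{all rounds are valid and}\quad{\sum_{t\le T}}'\eps_t^2\le\Gamma .
\end{equation}

Fix a valid round. By \eqref{eq:identities} and the chain rule, $\sub(\pi^{(t)})$ is the expected sum of the next-token divergences $\beta\KL(\pi^{(t)}(\cdot\,|\,s)\,\|\,\pi^\star(\cdot\,|\,s))$ along the trial answer. Split this sum at the first prefix of width greater than $\epsb$. Every earlier prefix has width at most $\eps_t$, so by Lemma~\ref{lem:softmax} it contributes at most $(\eps_t+\epsa)^2/(8\beta)$. If the split occurs, then $\eps_t=\epsb$. In that case the conditional expectation of the remaining terms is $\beta$ times the divergence between two laws of the completion, which is at most $L$. Thus
\[
\sub(\pi^{(t)})\le\E[W_t\,|\,\mathcal H_{t-1}],\qquad W_t:=\frac{H}{4\beta}(\eps_t^2+\eps^2)+L\ind\{\eps_t=\epsb\}.
\]
Since $H/\beta\le1/\epsb$, we have $0\le W_t\le2L$. Inactive rounds have $\eps_t\le\eps<\epsb$, so \eqref{eq:claim} implies
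\[
\sum_{t\le T}W_t\le\frac H{4\beta}(\Gamma+2T\eps^2)+\frac{L\Gamma}{\epsb^2}.
\]
By Lemma~\ref{lem:mult} and $40\log T\le\Gamma$, outside a further event of probability $T^{-10}$,
\[
\Reg(T)\le2\sum_{t\le T}W_t+40L\log T\le\frac{HT\eps^2}\beta+\frac{4L\Gamma}{\epsb^2}.
\]

The remaining assertions are vacuous for $\eps=0$, so let $\eps>0$. By \eqref{eq:claim} there are at most $\Gamma/\eps^2$ active rounds, which bounds the number of labels used. In an inactive round both answers are fresh samples from $\pi^{(t)}$. Convexity of the KL divergence therefore gives, for $i=1,2$,
\[
\sub(\pi_i^{(t)})\le\sub(\pi^{(t)})+L\,\Pp(t\text{ is active}\,|\,\mathcal H_{t-1}).
\]
Outside another event of probability $T^{-10}$, Lemma~\ref{lem:mult} bounds the sum of these probabilities by $2\Gamma/\eps^2+20\log T\le3\Gamma/\eps^2$. Since $4/\epsb^2\le1/\eps^2$, the bound on $\Rq(T)$ follows.

\subsection{Step 2: analyzing one active round}

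Throughout an active round, the current prefix $s$ has $w^{(t)}(s)\ge\eps_t$. Call a ladder for a fork at $s$ \emph{clean} if, in each of its answers, all prefixes longer than $s$ have width at most $\eps_t$.

Let $\mathcal G_t$ be generated by $\mathcal H_{t-1}$, the prompt, the trial answer, the number of descents in round $t$, and the ladders drawn in the passes that ended in a descent. It determines $\eps_t$, $z_t$, $u_t$ and the type of the last step. If that step is a measurement, let $p_t$ be the probability that a freshly drawn ladder for $z_t$ is not clean. Given $\mathcal G_t$, the last $m$ ladders are independent draws conditioned on all being clean. So the queried ladder has the law of one ladder conditioned on being clean.

Call a round \emph{good} if it is valid and active, and it ends either in a shrink step or in a measurement with $p_t\le\nu/(8H)$. This event belongs to $\mathcal G_t$. We will show that every good round satisfies
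\begin{equation}\label{eq:key}
w^{(t)}(z_t)\ge\frac{\eps_t}{K},\qquad
\E\big[e^{-(X_t-X_t^2)}\,\big|\,\mathcal G_t\big]\le\exp\Big(-\frac{\alpha}{8K}\big(u_t^2-144K^2\nu^2\eps_t^2\big)\Big).
\end{equation}
Assumption~\ref{ass}(b) enters only through the next two lemmas, which are proved in Appendices~\ref{app:shrink} and~\ref{app:rungs}.

\begin{lemma}\label{lem:shrink}
If a valid round ends in a shrink step, then $u_t\le-1$.
\end{lemma}

\begin{lemma}\label{lem:rungs}
If a valid round ends in a measurement, then the queried ladder has $|c_j|\le g+3$ for all $j$.
\end{lemma}

\paragraph{Shrink steps.}
Here $w^{(t)}(z_t)\ge|u_t|\ge1$ and $X_t=|u_t|/K\in[0,1/2]$. Hence $X_t-X_t^2\ge X_t^2=u_t^2/K^2\ge\alpha u_t^2/(8K)$, and \eqref{eq:key} holds.

\paragraph{Errors along the ladder.}
Now consider a measurement. The first part of \eqref{eq:key} holds by the choice of the fork. Write $f=f^{(t)}$, $z_t=(s,a,a')$ and $u=u_t$, and let
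\[
\delta(s',b):=v^\star(s'b)-v^\star(s')-\varrho_f(s',b).
\]
At a prefix $s'$ of width at most $\eps_t$, Lemma~\ref{lem:softmax} applies with $\omega=2\eps_t$ and gives
\begin{equation}\label{eq:delta}
|\delta(s',b)|\le2\eps_t,\qquad-\frac{\eps_t^2}{2\beta}\le\E_{b\sim\pi_f(\cdot|s')}\delta(s',b)\le0 .
\end{equation}
For a completion $y$ of $sa$ or $sa'$, let $\eta(y)$ be the sum of $\delta(s',b)\ind\{w^{(t)}(s')\le\eps_t\}$ over those steps $(s',b)$ of $y$ with $s'$ longer than $s$. Then $|\eta(y)|\le2(H-1)\eps_t$. On a clean ladder all the indicators equal one, so each of its answers satisfies
\begin{equation}\label{eq:telescope}
v^\star(y^{[j]})-\vh(y^{[j]})=\eta(y^{[j]})+
\begin{cases}v^\star(sa')+f(z_t)/2,&j\le n,\\ v^\star(sa)-f(z_t)/2,&j>n.\end{cases}
\end{equation}
The true reward difference on rung $j$ is therefore $c_j+e_j$, where
\begin{align*}
e_j&=u\ind\{j=n+1\}+\xi_j,\\
\xi_j&=\eta(y^{[j]})-\eta(y^{[j-1]})+\big(v^\star(sa)-v^\star(sa')-f^\star(z_t)\big)\ind\{j=n+1\}.
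\end{align*}
In particular, $|\xi_j|\le4(H-1)\eps_t+\epsa\le4H\eps_t\le1/4$.

The sum $\sum_j\xi_j$ telescopes and is within $\epsa$ of $S:=\eta(y^{[K]})-\eta(y^{[0]})$. Before conditioning on cleanliness, the two ends are sampled from $\pi_f$. Under that law, \eqref{eq:delta} puts the mean of each of the two terms in $[-H\eps_t^2/(2\beta),0]$. Since $|S|\le4H\eps_t$, conditioning on an event of probability $1-p_t$ changes the mean of $S$ by at most $8H\eps_tp_t\le\nu\eps_t$. Using $\epsa\le\nu\eps_t$ and $\eps_t\le\epsb$, we obtain
\begin{equation}\label{eq:bias}
\Big|\E\Big[\sum_j\xi_j\,\Big|\,\mathcal G_t\Big]\Big|+\E\Big[\sum_j\xi_j^2\,\Big|\,\mathcal G_t\Big]
\le2\nu\eps_t+\Big(\frac H{2\beta}+16KH^2\Big)\eps_t^2\le3\nu\eps_t .
\end{equation}

\paragraph{Moments of the estimator.}
By Lemma~\ref{lem:rungs}, $1/\sigma'(c_j)=2+e^{c_j}+e^{-c_j}\le24e^g$. Thus $|\alpha Z|\le1/K$, the clipping is inactive, and $X_t=\alpha uZ$. Define
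\[
\psi_j(v):=\frac{\sigma(c_j+v)-\sigma(c_j)}{\sigma'(c_j)},\qquad\Psi:=u\,\psi_{n+1}(u).
\]
Lemma~\ref{lem:sigmoid}(a) gives $\Psi\ge u^2/K$. Let $\E_{\mathsf L}$ denote expectation given $\mathcal G_t$ and the queried ladder. By Lemma~\ref{lem:sigmoid}(b),
\[
\E_{\mathsf L}[uZ]=u\sum_j\psi_j(e_j)\ge\frac\Psi2+u\sum_j\xi_j-|u|\sum_j\xi_j^2 .
\]
The same lemma gives $|\psi_j(e_j)|\le1+\frac32|\psi_{n+1}(u)|\ind\{j=n+1\}$. So Lemma~\ref{lem:sigmoid}(c) yields
\[
\E_{\mathsf L}[u^2Z^2]\le24e^gKu^2\sum_j\big(1+|\psi_j(e_j)|\big)\le24e^gK\Big(2Ku^2+\frac32|u|\Psi\Big)\le64e^gK^3\Psi,
\]
where the last step uses $u^2\le K\Psi$, $|u|\le K/2$ and $K\ge5$. Since $4\alpha\cdot64e^gK^3=1/4$, the last two displays and \eqref{eq:bias} imply
\[
\E[X_t-4X_t^2\,|\,\mathcal G_t]\ge\alpha\Big(\frac{u^2}{4K}-3\nu\eps_t|u|\Big)\ge\frac\alpha{8K}\big(u^2-144K^2\nu^2\eps_t^2\big).
\]
The second inequality is AM--GM. Finally, $e^v\le1+v+v^2$ for $v\le1$, so $e^{-(X-X^2)}\le1-X+4X^2$ for $|X|\le1/2$. Taking expectations and using $1+v\le e^v$ proves \eqref{eq:key}.

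\subsection{Step 3: bounding the cumulative uncertainty}

It remains to prove \eqref{eq:claim}. There are at most $TH$ passes. If a ladder drawn in some pass fails to be clean with probability greater than $\nu/(8H)$, then that pass ends in a measurement with conditional probability at most $e^{-m\nu/(8H)}\le1/(HT^{11})$. Hence, with probability at least $1-T^{-10}$, every valid active round is good.

For a good round, let
\[
Q_t:=\frac\alpha{8K}\big(u_t^2-144K^2\nu^2\eps_t^2\big)-(X_t-X_t^2),
\]
and let $Q_t:=0$ otherwise. By \eqref{eq:key}, $\exp(\sum_{i\le t}Q_i)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-T^{-10}$ we have $\sum_{i\le t}Q_i\le10\log T$ for all $t$.

On these two events we argue by induction. Round $1$ is valid. If round $t$ is valid, then all active rounds up to $t$ are good. The first part of \eqref{eq:key} and Lemma~\ref{lem:online} give
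\[
{\sum_{i\le t}}'\eps_i^2\le K^2{\sum_{i\le t}}'\min\{1,w^{(i)}(z_i)^2\}\le\Gamma .
\]
Combining this with the bound on $\sum_iQ_i$ and the last part of Lemma~\ref{lem:online},
\[
{\sum_{i\le t}}'u_i^2\le\frac{8K}\alpha(\dest+10\log T)+144K^2\nu^2\Gamma=\frac{\gamma^2}2+\frac{720}{1600}\gamma^2<\gamma^2 .
\]
So round $t+1$ is valid. This proves \eqref{eq:claim} and the theorem. \qed

\section{Discussion}

We have shown that online RLHF needs to pay exponentially only for gaps between consecutive values, and that this payment is unavoidable in the worst case. Reaching it requires querying answers that no candidate policy is likely to produce. For autoregressive models such answers can be decoded token by token, which gives regret and, for linear classes, running time polynomial in the answer length.

Several questions remain. Our polynomial factors are large and we do not claim that they are optimal. The algorithm needs an upper bound on $g$, and it would be useful to adapt to $g$ and to ignore gaps that carry little optimal mass. The analysis also uses the Bradley--Terry model and Assumption~\ref{ass} on steered answers, which may be atypical text. Finally, steering relies on the learner choosing every token, so dialogues with random user turns need a different idea.

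\appendix

\section{Proofs of Proposition~\ref{prop:lb} and Theorem~\ref{thm:lb}}\label{app:lb}

\paragraph{The instance.}
If $a_1=0$ then $r_0=0$. If $a_1=1$ then $r_0=\sum_{h\ge2}\varrho(a_h)$, where $\varrho(1)=\beta\log(2q)>0$ and $\varrho(0)=\beta\log(2-2q)=\varrho(1)-g_0<0$. So $r_\pm$ has range at most $(H-1)g_0+1\le gH$. By \eqref{eq:identities}, the values $v_0$ of $r_0$ differ by at most $g_0$ across any fork. Also $\pm(v_\pm-v_0)\in[0,\Delta]$. Hence $|f_\pm(z)|\le g$, which gives Assumption~\ref{ass}. For a class of two models, the inequality $\min\{1,v\}\le2\log(1+v)$ and telescoping allow $\delu=2\log(1+4g^2T)$. Pinsker's inequality gives $\mu\ge\frac\beta2\tanh^2(g_0/(2\beta))$, which implies the stated bound on $\Lambda$.

Assume $\Lambda\ge1$ from now on. Define
\[
\mathcal U=\{y:r_0(y)>M/2\},\qquad\mathcal W=\{y:M/4\le r_0(y)\le3M/4\}.
\]
Given $a_1=1$, the mean of $r_0$ is $M$ under $\pi_0$ and is nonpositive under $\piref$. Hoeffding's inequality gives
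\[
\pi_0(r_0\le3M/4\,|\,a_1=1)\le e^{-\Lambda},\qquad\piref(r_0\ge M/4\,|\,a_1=1)\le e^{-\Lambda}.
\]
In particular $p:=\pi_0(\mathcal U)\in[1/4,1/2]$. We have $\pi_\pm=\pi_0e^{\pm\Delta\ind_{\mathcal U}/\beta}/N_\pm$ with $N_\pm=1-p+pe^{\pm\Delta/\beta}$. It follows that $\pi_\pm\le4\pi_0$ and
\begin{equation}\label{eq:band}
\max\{\pi_+(\mathcal W),\pi_-(\mathcal W),\piref(\mathcal W)\}\le2e^{-\Lambda}.
\end{equation}

\paragraph{Information in a comparison.}
The law of a label depends on the sign only if exactly one of the two answers lies in $\mathcal U$. Let $c>0$ be their difference in $r_0$. Since $\mu\le g_0$, we have $M/2\ge4g_0\Lambda\ge g_0+\Lambda$. If both answers begin with $1$, then $c$ is a positive multiple of $g_0$, and otherwise $c>M/2$. So $c\ge g_0$ always. If neither answer lies in $\mathcal W$, then $c\ge M/2\ge g_0+\Lambda$.

The divergence between the two label laws is a Bregman divergence of $v\mapsto\log(1+e^v)$ between $c-\Delta$ and $c+\Delta$. It is therefore at most $2\Delta^2\max_{|v|\le\Delta}\sigma'(c+v)\le2\Delta^2e^{1-c}$. Let $D$ be the KL divergence of the law of the full history under $r_+$ from its law under $r_-$. By the chain rule and $2e^2\le15$,
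\begin{equation}\label{eq:info}
D\le15\Delta^2e^{-g}\min\Big\{T,\ Te^{-\Lambda}+\E_+\sum_{t\le T}\big[\pi_1^{(t)}(\mathcal W)+\pi_2^{(t)}(\mathcal W)\big]\Big\}.
\end{equation}

\paragraph{The cost of not knowing the sign.}
For any policy, $\sub_\pm(\pi)=\beta\KL(\pi\,\|\,\pi_0)\mp\Delta\pi(\mathcal U)+\beta\log N_\pm$. Therefore
\begin{align*}
\sub_+(\pi)+\sub_-(\pi)&\ge\beta\log(N_+N_-)=\beta\log\Big(1+4p(1-p)\sinh^2\frac\Delta{2\beta}\Big)\\
&\overset{\text{(i)}}\ge\frac{3\beta}2\log\cosh\frac\Delta{2\beta}\overset{\text{(ii)}}\ge\frac18\min\Big\{\frac{\Delta^2}\beta,\Delta\Big\}.
\end{align*}
Step (i) uses $4p(1-p)\ge3/4$ and concavity of the logarithm. Step (ii) uses $\log\cosh v\ge v^2/3$ on $[0,1/2]$ and convexity beyond $1/2$. If $D\le1/2$, then by Pinsker's inequality the two laws of the history have common mass at least $1/2$. The policies $\pi^{(t)},\pi_1^{(t)},\pi_2^{(t)}$ are functions of the history, so
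\begin{equation}\label{eq:lecam}
D\le\frac12\quad\Longrightarrow\quad\min\Big\{\max_\pm\E_\pm\Reg(T),\ \max_\pm\E_\pm\Rq(T)\Big\}\ge\frac T{32}\min\Big\{\frac{\Delta^2}\beta,\Delta\Big\}.
\end{equation}

\paragraph{Proof of Proposition~\ref{prop:lb}.}
By \eqref{eq:band} and \eqref{eq:info}, $D\le75e^{-2}Te^{-\Lambda}\le1/2$. Now apply \eqref{eq:lecam}. \qed

\paragraph{Proof of Theorem~\ref{thm:lb}.}
For part (a), take $\Delta^2=e^g/(30T)$. Then $\Delta\le\min\{1,\beta\}$ and $D\le1/2$, so \eqref{eq:lecam} applies.

For part (b), take $\Delta^2=\beta\sqrt{\Lambda e^g/T}$, so that again $\Delta\le\min\{1,\beta\}$. The variational formula for the KL divergence and \eqref{eq:band} give
\[
\KL(\pi\,\|\,\pi_+)\ge\frac\Lambda2\pi(\mathcal W)-\log\E_{\pi_+}e^{\Lambda\ind_{\mathcal W}/2}\ge\frac\Lambda2\pi(\mathcal W)-2e^{-\Lambda/2}.
\]
Thus $\pi(\mathcal W)\le2\,\sub_+(\pi)/(\beta\Lambda)+4e^{-\Lambda/2}$. Substituting into \eqref{eq:info},
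\[
D\le15\Delta^2e^{-g}\Big(\frac{4\,\E_+\Rq(T)}{\beta\Lambda}+9Te^{-\Lambda/2}\Big)\le\frac{60\,\E_+\Rq(T)}{\sqrt{\Lambda e^gT}}+\frac14 .
\]
Either $\E_+\Rq(T)\ge\sqrt{\Lambda e^gT}/240$, or $D\le1/2$. In the second case \eqref{eq:lecam} gives the bound $\sqrt{\Lambda e^gT}/32$. \qed

\section{Proofs of auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:online}}\label{app:online}

Inactive rounds change nothing, so we may ignore them in the indexing. Any $f,f'\in\F^{(i)}$ satisfy
\begin{equation}\label{eq:diam}
1+\sum_{j<i}(f(z_j)-f'(z_j))^2\le1+4\gamma^2\le5\gamma^2 .
\end{equation}

\paragraph{Finite classes.}
The first claim holds because $f^{(t)}$ is a mixture of members of $\F^{(t)}$. The second follows from \eqref{eq:diam} and the definition of $\delu$. For the third, the multipliers in an update are at least $1/2$ and have mean one under $P^{(i)}$, so they preserve total mass. Conditioning on a set that contains $f^\star$ cannot lower its mass. Hence $|\F|^{-1}\prod_{i\le t}(1+X_i)\le1$. Finally, $\log(1+X)\ge X-X^2$ for $|X|\le1/2$.

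\paragraph{Linear classes.}
Write $f^\star=f_{\theta^\star}$ and $\phi_i=\phi(z_i)$. By \eqref{eq:diam} and the bound on the diameter of $\Theta$, we have $\|\theta_t-\theta^\star\|_{\Sigma_t}^2\le5\gamma^2$. Cauchy--Schwarz gives the first claim. The second follows from
\[
\sum_{i\le t}\min\{1,\|\phi_i\|^2_{\Sigma_i^{-1}}\}\le2\sum_{i\le t}\log\frac{\det\Sigma_{i+1}}{\det\Sigma_i}\le2d\log(1+B^2T).
\]
For the third, expand
\[
\|\theta_i+G_iM_i^{-1}\phi_i-\theta^\star\|_{M_i}^2=\|\theta_i-\theta^\star\|^2_{M_{i-1}}+X_i^2-2X_i+G_i^2\|\phi_i\|^2_{M_i^{-1}}.
\]
The last term equals $1-\det M_{i-1}/\det M_i\le\log(\det M_i/\det M_{i-1})$. For $i<t$ the projection is onto a convex set containing $\theta^\star$, so the left side is at least $\|\theta_{i+1}-\theta^\star\|^2_{M_i}$. Summing over $i$ gives $\sum_{i\le t}(2X_i-X_i^2)\le1+d\log(1+B^2T)$, which implies the claim. \qed

\subsection{Proof of Lemma~\ref{lem:shrink}}\label{app:shrink}

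Let $s$ be the final prefix and $f=f^{(t)}$. Sort the tokens by $f(s,\cdot)$, and cut the list at every gap larger than $g+2$. Let $C_1,\ldots,C_k$ be the resulting groups, and let $\ell_i$ be the range of $f(s,\cdot)$ on $C_i$.

Join any two tokens of one group by a shortest monotone chain whose steps change $f(s,\cdot)$ by at most $g+2$. Any two consecutive steps cover more than $g+2\ge2$, so the chain has at most $\rmax+1\le K$ steps. Each step has width less than $\eps_t/K$, since otherwise the algorithm would not have shrunk. By the triangle inequality, every fork within a group has width less than $\eps_t$.

This has two consequences. First, $k\ge2$, because $w^{(t)}(s)\ge\eps_t$. Second, the values of $f^\star(s,\cdot)$ on $C_i$ span an interval of length at most $\ell_i+\eps_t$. These $k$ intervals cover a $g$-connected set. They leave at most $k-1$ holes in its convex hull, each of length at most $g$. Hence
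\[
f^\star(z_t)\le\sum_i\ell_i+k\eps_t+(k-1)g,\qquad\text{whereas}\qquad f(z_t)\ge\sum_i\ell_i+(k-1)(g+2).
\]
Since $\eps_t\le1/2$ and $k\ge2$, we conclude that $u_t\le k/2-2(k-1)\le-1$. \qed

\subsection{Proof of Lemma~\ref{lem:rungs}}\label{app:rungs}

Let $\bar g=g+2$, $f=f^{(t)}$ and $z_t=(s,a,a')$. Consider an incomplete prefix $s'$ below the fork with width at most $\eps_t$. Tokens that are adjacent in the order of $f^\star(s',\cdot)$ differ by at most $g+\eps_t$ under $f$. So the set $\{\vh(s'b):b\in\mathcal V\}$, which is a translate of $\{f(s',b):b\in\mathcal V\}$, is $\bar g$-connected. Its convex hull $\mathcal I(s')$ contains $\vh(s')$, because $\min_b\varrho_f(s',b)\le0\le\max_b\varrho_f(s',b)$. Connectedness also gives
\begin{equation}\label{eq:steer}
\mathrm{dist}\big(\lambda,\mathcal I(s')\big)\le\bar g/2\quad\Longrightarrow\quad\min_b|\vh(s'b)-\lambda|\le\bar g/2 .
\end{equation}
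The queried ladder is clean, so these facts apply at every incomplete prefix longer than $s$ of its answers.

Let $y=y^{[K]}$, and let $\lambda$ be a target between $0$ and $\vh(y)$. Since $|\vh(sa)|=|f(z_t)|/2\le\bar g/2$, the target is within $\bar g/2$ of the segment between $\vh(sa)$ and $\vh(y)$. If $sa$ is complete, this segment is the single point $\vh(sa)$. Otherwise it is covered by the intervals $\mathcal I(s')$ along $y$, each of which contains the values of two successive prefixes. In either case, using \eqref{eq:steer} in the second, $\mathsf{steer}(y,\lambda)$ starts within $\bar g/2$ of $\lambda$. Because $\vh(s')\in\mathcal I(s')$, \eqref{eq:steer} shows that each greedy step preserves this property. The same argument applies below $sa'$. Thus every steered answer ends within $\bar g/2$ of its target.

By \eqref{eq:telescope}, both ends of the ladder have $|\vh|\le\rmax/2+\rmax+2H\eps_t\le2\rmax\le n$. Regard their predicted values as their targets. Consecutive targets then differ by at most $1$, and so $|c_j|\le\bar g+1$. \qed

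\section{Technical lemmas}

\begin{lemma}\label{lem:softmax}
Suppose that $|f(z)-v^\star(sa)+v^\star(sa')|\le\omega$ for every fork $z=(s,a,a')$ at $s$. Let $\delta(a)=v^\star(sa)-v^\star(s)-\varrho_f(s,a)$. Then $|\delta(a)|\le\omega$ for all $a$, and the next-token laws satisfy
\[
0\le-\E_{a\sim\pi_f(\cdot|s)}\delta(a)=\beta\KL\big(\pi_f(\cdot\,|\,s)\,\|\,\pi^\star(\cdot\,|\,s)\big)\le\frac{\omega^2}{8\beta}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:identities}, $\delta=\beta\log(\pi^\star/\pi_f)$. This gives the equality and shows that $\E_{\pi_f}e^{\delta/\beta}=1$. Hence $\min\delta\le0\le\max\delta$, and by hypothesis $\max\delta-\min\delta\le\omega$. Hoeffding's lemma gives $0=\log\E_{\pi_f}e^{\delta/\beta}\le\E_{\pi_f}\delta/\beta+\omega^2/(8\beta^2)$.
\end{proof}

\begin{lemma}\label{lem:sigmoid}
Fix $c\in\mathbb R$ and let $\psi(u)=[\sigma(c+u)-\sigma(c)]/\sigma'(c)$. For every $u\in\mathbb R$:
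\begin{itemize}
\item[(a)] $u\psi(u)\ge u^2/(1+|u|)$;
\item[(b)] $|\psi(u+\xi)-\psi(u)-\xi|\le\frac12|\psi(u)|+\xi^2$ whenever $|\xi|\le1/4$;
\item[(c)] if $Y\sim\mathsf{Ber}(\sigma(c+u))$, then $\E(Y-\sigma(c))^2\le\sigma'(c)(1+|\psi(u)|)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\psi(0)=0$, $\psi'(0)=1$ and $|\psi''|\le\psi'$. So $\log\psi'$ is $1$-Lipschitz, and $|\psi'(u)-1|\le|\psi(u)|$. For (a), $\psi(u)$ has the sign of $u$ and $|\psi(u)|\ge1-e^{-|u|}\ge|u|/(1+|u|)$. For (b), Taylor's theorem gives
\[
|\psi(u+\xi)-\psi(u)-\psi'(u)\xi|\le\tfrac12e^{1/4}\psi'(u)\xi^2\le(1+|\psi(u)|)\xi^2 .
\]
Add $|\psi'(u)-1||\xi|\le|\psi(u)||\xi|$ and use $|\xi|+\xi^2\le1/2$. For (c), note that
$\E(Y-\sigma(c))^2=\sigma'(c)+[\sigma(c+u)-\sigma(c)](1-2\sigma(c))$.
\end{proof}

\begin{lemma}\label{lem:mult}
Let $W_t\in[0,C]$ be adapted to $(\mathcal H_t)$. With probability at least $1-T^{-10}$,
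\[
\sum_{t\le T}\E[W_t\,|\,\mathcal H_{t-1}]\le2\sum_{t\le T}W_t+20C\log T .
\]
\end{lemma}

\begin{proof}
Since $e^{-v}\le1-v/2$ on $[0,1]$, the variable $\exp\big(C^{-1}\sum_t(\E[W_t\,|\,\mathcal H_{t-1}]/2-W_t)\big)$ has mean at most one. Apply Markov's inequality.
\end{proof}

\end{document}
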